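# Untrained Graph Neural Networks Beat Graph Filters and Reach the Denoising Limit on Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Untrained graph neural networks were proposed on the premise that a nonlinear denoiser can outperform a graph filter. Their existing guarantees concern bandlimited signals, for which a filter is already optimal. This paper proves the premise for signals that are constant on the communities of a stochastic block model with $N$ nodes and expected degree $d\to\infty$. No estimator has a mean squared error of order below $e^{-(I_\star+o(1))d}+1/N$, where $I_\star$ is the Chernoff–Hellinger divergence. We show that the two-layer graph convolutional generator, fitted by gradient descent, attains this limit up to an arbitrarily small loss in the exponent and a logarithmic factor. For two equal communities, this holds for all such $d\le\sqrt N$ with a constant number of channels. For any number of communities, it holds when $d/\log N$ tends to zero or infinity. In contrast, every filter with a frequency response of bounded variation has error of order at least $1/d$. When $d\gg\log^4N$, the generator outperforms every graph filter, even one designed with knowledge of the clean signal.

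**Index Terms.** Graph Signal Denoising, Untrained Neural Networks, Stochastic Block Model, Minimax Rates

## I. Introduction

The standard way to denoise a signal on a graph is to apply a graph filter, which rescales each graph frequency. Rey, Segarra, Heckel and Marques [1] proposed an alternative: fit a randomly initialized graph neural network (GNN) to the single noisy observation and stop early. They argued that a signal may depend on its graph in ways that linear models miss, and their experiments support this. Their theorems, however, cover exactly bandlimited signals on stochastic block models (SBMs) of degree $\omega(\log N)$. For those signals, projecting onto the leading eigenvectors already has the optimal rate. The theory therefore leaves open whether the nonlinearity helps at all.

We answer this question in the setting of the first experiment of [1], where the signal is constant on the communities of an SBM. Such a signal is only approximately bandlimited, because the leading eigenvectors fluctuate by about $d^{-1/2}$ from node to node. The missing energy, of order $1/d$, is spread over the whole spectrum. A filter must either discard it or let noise through.

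The graph convolutional generator (GCG) avoids this choice. Its output at a node is a nonlinear function of the corresponding row of its filter. These rows form one cloud per community, and gradient descent finds a function that is flat on each cloud. The remaining error comes from nodes that fall in the wrong cloud. To exponential order, there are only as many of them as nodes that no method can classify.

**Contributions and outline.** Table I summarizes the results. For example, take two equal communities and $d=C\log N$ above the threshold for exact community recovery. The best low-pass filter then has error $\Omega(1/\log N)$, whereas a GCG of constant width has error $O(\log N/N)$.

*Table I: Mean squared error, up to constants. Here $\varepsilon>0$ is arbitrary.*

| Denoiser | Error | Conditions | Result |
|---|---|---|---|
| Any estimator | $\ge e^{-(I_\star+\varepsilon)d}+1/N$ | | Prop. 1 |
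| Wide GCG | $\le e^{-(I_\star-\varepsilon)d}+\sqrt{\log N/N}$ | | Th. 1 |
| GCG of constant width | $\le e^{-(I_\star-\varepsilon)d}+\log N/N$ | two equal communities, or $d\gg\log N$ | Th. 2 |
| Filter of bounded variation | $\ge 1/d$ | | Th. 3 |
| Any graph filter | $\ge d^{1/4}/N$ | $d\gg\log N$ | Th. 3 |

Sec. II fixes the model and Sec. III states the denoising problem. Secs. IV and V treat the GCG and graph filters, respectively, and Sec. VI concludes. All proofs are in the appendices.

### A. Related works

Untrained networks originate in imaging [2]. The analyses in [3], [4] show that a very wide two-layer generator behaves like a linear smoother, and [1] relates the leading eigenvectors of this smoother to those of an SBM. None of these results separates the network from filters on the same domain. The benefit of nonlinear message passing has been studied for node classification, using architectures derived from the Bayes rule [5], [6]. Here the architecture is generic and its weights come from one noisy signal.

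The exponent $I_\star$ is known from community detection [7], [8], where purpose-built algorithms attain it [9]. Sharp results for spectral clustering appear in [10], [11] at logarithmic degree and in [12] for sparser graphs. Our eigenvector analysis uses the leave-one-out method of [10] with the $\ell_p$ norms of [13]. The $d^{-1/2}$ fluctuation of the eigenvectors is known [14]; we need its distribution across frequencies.

Several other tools are borrowed. The comparison argument for gradient descent follows Ji and Telgarsky [15], and early stopping on clustered inputs is studied in [16]. The integral representation of smooth functions by ReLUs is as in [17], and the mirrored initialization is from [18]. Three-term recursions for path sums are classical in random matrix theory [19].

## II. Block models and graph filters

For $\mathbf u,\mathbf v\in\mathbb R^N$, write $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v/N$, with norm $\|\cdot\|_N$. The Euclidean norm in $\mathbb R^K$ is $|\cdot|$. For numbers or vectors $X_i$ indexed by the nodes, $\|X\|_{(q)}=(N^{-1}\sum_i|X_i|^q)^{1/q}$. Constants $C$ may depend on the fixed parameters, but not on $N$, $d$, the width or the number of iterations. "W.h.p." means with probability $1-o(1)$.

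### A. The graph model

**Assumption 1.** Fix $K\ge2$, a positive probability vector $\boldsymbol\pi$, and a symmetric invertible matrix $\boldsymbol\Omega$ with positive entries such that $\mathbf P=\boldsymbol\Omega\,\mathrm{diag}(\boldsymbol\pi)$ has unit row sums. Node $i$ has a label $a_i\in\{1,\dots,K\}$, and the size of community $a$ is within $N/d$ of $\pi_aN$. Distinct nodes are linked independently with probability $d\,\Omega_{a_ia_j}/N$. As $N\to\infty$, we have $d\to\infty$ and $d\le\sqrt N$.

The row-sum condition says that all communities have the same expected degree. That degree may grow arbitrarily slowly. Let $\mathbf A$ be the adjacency matrix and $\mathbf B\in\{0,1\}^{N\times K}$ the membership matrix. The Chernoff–Hellinger divergence of the model [7] is
$$I_\star=\min_{a\ne a'}\ \max_{0\le t\le1}\Big(1-\sum_lP_{al}^{1-t}P_{a'l}^{t}\Big)\in(0,1).$$

### B. Graph filtering

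Sparse graphs have isolated nodes, so we use the regularization of [20]. For a fixed $\kappa\in(0,1]$, put $\tau=\kappa d$, $\bar d=d+\tau$ and
$$\mathbf A_\tau=\mathbf A+\tfrac\tau N\mathbf 1\mathbf 1^\top,\quad \mathbf D=\mathrm{diag}(\mathbf A_\tau\mathbf 1),\quad \mathbf S=\mathbf D^{-1}\mathbf A_\tau,\quad \tilde{\mathbf S}=\mathbf D^{1/2}\mathbf S\mathbf D^{-1/2}.$$
When $d/\log N\to\infty$ we also allow $\kappa=0$, and then $\tilde{\mathbf S}$ is the normalized adjacency matrix of [1]. Let $\boldsymbol\Delta=\mathbf D/\bar d$. The matrix $\mathbf S$ is self-adjoint for $\langle\mathbf u,\mathbf v\rangle_\Delta=\langle\mathbf u,\boldsymbol\Delta\mathbf v\rangle$. Its counterpart on the communities is $\mathbf P_\kappa=(\mathbf P+\kappa\mathbf 1\boldsymbol\pi^\top)/(1+\kappa)$, which is invertible.

A *graph filter* is a matrix $g(\mathbf S)$ or $g(\tilde{\mathbf S})$, where the real function $g$ is its frequency response. The ideal low-pass filter $\boldsymbol\Pi$ is the spectral projector of $\mathbf S$ for its $K$ eigenvalues of largest modulus. For $K=2$ we write $\boldsymbol\Pi=\boldsymbol\Pi_1+\boldsymbol\Pi_2$, where $\boldsymbol\Pi_1$ corresponds to the eigenvalue $1$.

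## III. Untrained GNNs for graph-signal denoising

We observe the graph and
$$\mathbf x=\mathbf x_0+\mathbf n,\qquad \mathbf x_0=\mathbf B\mathbf c,\qquad \mathbf c\in[-1,1]^K.$$
The noise $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of the graph, and $\sigma>0$ is fixed. Neither $\mathbf B$ nor $\mathbf c$ is known. The error of an estimate is $\mathrm{MSE}=\|\hat{\mathbf x}_0-\mathbf x_0\|_N^2$.

We use the two-layer GCG analyzed in [1],
$$f_{\boldsymbol\Theta}(\mathbf H)=\mathrm{ReLU}(\mathbf H\boldsymbol\Theta)\,\mathbf b,\qquad\boldsymbol\Theta\in\mathbb R^{N\times F}.$$
Here $\mathbf H$ is a fixed graph filter and the number of channels $F$ is even. The first half of $\mathbf b$ equals $F^{-1/2}$ and the second half equals $-F^{-1/2}$.

**Algorithm 1.** *Inputs:* $\mathbf x$, $\mathbf H$, $F$, a scale $\alpha$ and a number of iterations $T$.

1. Draw the entries of $\boldsymbol\Theta_0$ independently from $\mathcal N(0,N\alpha^2)$.
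2. Run gradient descent with step $1/8$ on $\frac12\|\mathbf x-f_{\boldsymbol\Theta}(\mathbf H)\|_2^2$, taking $\mathrm{ReLU}'(0)=0$.
3. Return the output of the iterate $t<T$ with the smallest loss.

The rows of our filters have norm of order $N^{-1/2}$, so $\alpha$ is the size of the initial preactivations. The benchmark for the algorithm is the following adaptation of the lower bounds in [7], [8].

**Proposition 1.** *Let Ass. 1 hold and fix $\varepsilon>0$. For large $N$ and every estimator, there are labels and a vector $\mathbf c$ for which, with probability at least $1/4$,*
$$\mathrm{MSE}\ge C^{-1}\big(e^{-(I_\star+\varepsilon)d}+N^{-1}\big).$$

## IV. Graph convolutional generator

Throughout this section, Ass. 1 holds, $\varepsilon\in(0,I_\star)$ is fixed, $\kappa$ is small enough in terms of $\varepsilon$ and $\mathbf P$, and
$$\delta=e^{-(I_\star-\varepsilon)d}.$$
We state the two main results first, followed by the lemma on which both rest.

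### A. Guaranteed denoising with a wide GCG

**Theorem 1.** *Let $T\to\infty$ with $T\le\sqrt{N/\log N}$. Run Algorithm 1 with $\mathbf H=\boldsymbol\Pi$, $\alpha=1/T$ and any $F\ge T^8$. Then w.h.p.*
$$\mathrm{MSE}\le C\,(\delta+1/T).$$

With the largest allowed $T$, the exponent matches Prop. 1 whenever $I_\star d\le\frac12\log N$. If $d=o(\log N)$, one may also take $T=\lceil1/\delta\rceil$. The width and the number of iterations then depend on $d$ alone.

### B. Guaranteed denoising with a narrow GCG

The floor of about $N^{-1/2}$ in Th. 1 disappears when the network has few channels.

**Theorem 2.** *Let $\delta'=\delta+\log N/N$.*

*(a) Let $K=2$ and $\boldsymbol\pi=(\frac12,\frac12)$. There are constants $\gamma,c_1,F_0>0$ with the following property. Run Algorithm 1 with $\mathbf H=\gamma\boldsymbol\Pi_1+\boldsymbol\Pi_2$, $\alpha=1$, $F\ge F_0$ and $T=\lfloor c_1/\delta'\rfloor$. Then, with probability at least $1-C/F-o(1)$,*
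$$\mathrm{MSE}\le CF\Big(e^{-(I_\star-\varepsilon)d}+\frac{\log N}N\Big).$$

*(b) Let $K$ be arbitrary and $d/\log N\to\infty$. Take $\mathbf H=\boldsymbol\Pi$ and $T=\lfloor N/\log N\rfloor$, and initialize the last $F/2$ channels as copies of the first $F/2$. For every $p_0>0$ there are constants $F$ and $\alpha$ such that $\mathrm{MSE}\le CF\log N/N$ with probability at least $1-p_0-o(1)$.*

Part (a) matches Prop. 1 at every density allowed by Ass. 1. Its proof does not linearize the network. The number of iterations diverges while the width stays fixed, and a positive fraction of the channels are allowed to move far from their initial values. The small gain $\gamma$ limits their effect on the other channels.

### C. The rows of the low-pass filter

Let $\mathbf s_i$ be the $i$-th row of $\mathbf S\mathbf B$. It lists the regularized fractions of neighbors that node $i$ has in each community. Let $\boldsymbol\ell_{aa'}=(\log(P_{al}/P_{a'l}))_l$. Let $\mathbf V\in\mathbb R^{N\times K}$ hold the leading right eigenvectors of $\mathbf S$, with a constant first column and $\mathbf V^\top\boldsymbol\Delta\mathbf V=N\mathbf I$. The diagonal matrix $\boldsymbol\Lambda$ holds their eigenvalues.

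**Lemma 1.** *There is a constant $\zeta>0$ such that the following hold w.h.p.*

1. *The $K$ leading eigenvalues are bounded away from zero and the others are $o(1)$. Both $\mathbf V^\top\mathbf V/N$ and $\mathbf V^\top\boldsymbol\Delta^2\mathbf V/N$ equal $\mathbf I+o(1)$.*
2. *We have $\mathbf V=\boldsymbol\Psi\hat{\mathbf V}\boldsymbol\Lambda^{-1}$ with $\hat{\mathbf V}^\top\mathrm{diag}(\boldsymbol\pi)\hat{\mathbf V}=\mathbf I+o(1)$. The rows of $\boldsymbol\Psi$ satisfy $\mathbf 1^\top\boldsymbol\psi_i=1$ and $\|\boldsymbol\psi-\mathbf s\|_{(d)}=o(1)$.*
3. *Call node $i$ typical if $|\boldsymbol\psi_i|\le2$ and $\boldsymbol\ell_{a_ia'}^\top\boldsymbol\psi_i\ge\zeta$ for all $a'\ne a_i$. Then $N^{-1}\sum_{i\text{ atypical}}(1+|\boldsymbol\psi_i|^2)\le\delta$.*

The norm in part 2 has exponent $d$. Thus the filter reproduces the neighborhood statistics of all but an $e^{-\omega(d)}$ fraction of the nodes. The optimal test between two communities is the sign of a linear function of those statistics, which is why the exponent $I_\star$ appears.

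## V. Limits of graph filters

The risk of a filter $\mathbf G$, averaged over the noise, is
$$\mathcal R(\mathbf G)=\|\mathbf G\mathbf x_0-\mathbf x_0\|_N^2+\sigma^2\|\mathbf G\|_F^2/N.$$
The response $g$ may depend on the graph, the labels and the clean signal. Set $\beta=0$ for filters of $\mathbf S$ and $\beta=\frac12$ for filters of $\tilde{\mathbf S}$, and define
$$h_{al}=(\mathbf P_\kappa^{-1}\mathbf c)_l-(1-\beta)c_a,\qquad \nu=\sum_{a,l}\pi_aP_{al}h_{al}^2.$$
If $\mathbf c$ is not constant, neither is $\mathbf P_\kappa^{-1}\mathbf c$, so $\nu>0$.

**Theorem 3.** *Let Ass. 1 hold and fix a nonconstant $\mathbf c$.*

*(a) Fix $M<\infty$ and $c_0<\nu/(1+\kappa)^2$. W.h.p., every filter whose response has total variation at most $M$ satisfies $\mathcal R\ge c_0/d$.*

*(b) If $d/\log N\to\infty$, then w.h.p. every graph filter satisfies $\mathcal R\ge d^{1/4}/N$.*

Part (a) puts no restriction on the order of the filter. It covers ideal low-pass filters of any bandwidth, as well as Tikhonov and heat-kernel smoothing with the normalized Laplacian. It also covers the filters used inside the GCG above. Part (b) and Th. 2 show that the GCG outperforms every graph filter by an unbounded factor once $d/\log^4N\to\infty$.

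The key step is to locate the energy of $\mathbf x_0$ that lies outside the leading frequencies. Put $\mathbf Z=\bar d\,d^{-1/2}\mathbf S$, $\mathbf y=\boldsymbol\Delta^{-\beta}\mathbf x_0$ and $\mathbf x_1=\mathbf B\mathbf P_\kappa^{-1}\mathbf c$.

**Lemma 2.** *For every fixed $\mathbf c\in\mathbb R^K$ there is a random vector $\boldsymbol\phi$ such that, in probability,*
$$\big\|\boldsymbol\phi-\mathbf Z\mathbf x_1+\bar d\,d^{-1/2}\mathbf y\big\|_\Delta\to0,\qquad\|\boldsymbol\Delta^{1-\beta}\boldsymbol\phi\|_N^2\to\nu,\qquad\|\mathbf Z^2\boldsymbol\phi\|_\Delta=O_P(1).$$
*The spectral measure of $\boldsymbol\phi$ for $\mathbf Z$, taken in $\langle\cdot,\cdot\rangle_\Delta$, converges weakly in probability to $\nu$ times the semicircle law on $[-2,2]$. Its largest atom is $O_P(d^{-1/3})$.*

The eigenvalues of $\mathbf Z$ follow the same semicircle law. At this resolution, the missing part of the signal has the spectrum of white noise.

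## VI. Conclusion

On block models, the nonlinearity of an untrained GCG reduces the denoising error from polynomial to exponential in the degree, and the resulting exponent is optimal. The comparison is with graph filters: a method that first recovers the communities and then averages can also be optimal.

Some cases remain open. Beyond two equal communities, our upper and lower bounds do not match when $d=\Theta(\log N)$ and $I_\star d>\frac12\log N$. We do not know whether the bound $c_0/d$ holds for all filters. Unequal expected degrees and deeper generators are not treated.

## Appendix A: Proof of Th. 1

The first three steps are also used for Th. 2. We condition on a graph for which Lemma 1 holds.

*Reduction to $K$ dimensions.* Our filters have the form $\mathbf H=N^{-1}\mathbf V\mathbf L\mathbf V^\top\boldsymbol\Delta$, with $\mathbf L$ diagonal and $0\prec\mathbf L\preceq\mathbf I$. Put
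$$\boldsymbol\Gamma=N^{-1}\mathbf V^\top\boldsymbol\Delta^2\mathbf V,\qquad\mathbf U=\mathbf V\mathbf L\boldsymbol\Gamma^{1/2},\qquad\mathbf W=N^{-1}\boldsymbol\Gamma^{-1/2}\mathbf V^\top\boldsymbol\Delta\boldsymbol\Theta.$$
Then $\mathbf H\boldsymbol\Theta=\mathbf U\mathbf W$ and $\|\mathbf U\|^2\le2N$, and the rows of $\mathbf U$ satisfy $|\mathbf u_i|\le C|\boldsymbol\psi_i|$. The initial columns $\mathbf w_j^0$ of $\mathbf W$ are independent $\mathcal N(\mathbf 0,\alpha^2\mathbf I_K)$. With $\mathbf f_t$ the output at step $t$, gradient descent becomes
$$\mathbf w_j^{t+1}=\mathbf w_j^t-\frac{b_j}{8N}\sum_i1\{\mathbf u_i^\top\mathbf w_j^t>0\}\,(f_{t,i}-x_i)\,\mathbf u_i.\tag{1}$$
Define the linear map $(\mathcal J_{\mathbf W}\mathbf W')_i=\sum_jb_j1\{\mathbf u_i^\top\mathbf w_j>0\}\mathbf u_i^\top\mathbf w_j'$, and write $\mathcal J_t=\mathcal J_{\mathbf W_t}$. Its norm from $\|\cdot\|_F$ to $\|\cdot\|_N$ is at most $\sqrt2$, and $\mathbf f_t=\mathcal J_t\mathbf W_t$.

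*Bounding the noise.* By Sauer's lemma there are at most $(N+1)^K$ sets $\{i:\mathbf u_i^\top\mathbf w>0\}$. Hence there are at most $(N+1)^{KF}$ spaces $\mathrm{range}(\mathcal J_{\mathbf W})+\mathrm{span}(\mathbf x_0)$, each of dimension at most $KF+1$. Let $\xi=C\sqrt{\log N/N}$. Gaussian tails and a union bound give, w.h.p., for all $\mathbf w$ and all $\mathbf v$ in these spaces,
$$\Big|\frac1N\sum_i1\{\mathbf u_i^\top\mathbf w>0\}\,n_i\mathbf u_i\Big|\le\xi,\qquad|\langle\mathbf n,\mathbf v\rangle|\le\sqrt F\,\xi\,\|\mathbf v\|_N.\tag{2}$$
In particular, $\|\mathcal J_{\mathbf W}^*\mathbf n\|_F\le\xi$ for all $\mathbf W$. With $\mathbf e_t=\mathbf f_t-\mathbf x_0$, we also get
$$|\mathbf w_j^{t+1}-\mathbf w_j^t|\le F^{-1/2}(\|\mathbf e_t\|_N+\xi).\tag{3}$$

*A comparison inequality.* For any $\mathbf W^\star$, let $r_t=\|\mathbf W_t-\mathbf W^\star\|_F$ and $\mathbf g_t=\mathcal J_t\mathbf W^\star-\mathbf x_0$. Since $\mathcal J_t(\mathbf W_t-\mathbf W^\star)=\mathbf e_t-\mathbf g_t$,
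$$r_{t+1}^2=r_t^2-\tfrac14\langle\mathbf e_t-\mathbf n,\mathbf e_t-\mathbf g_t\rangle+\tfrac1{64}\|\mathcal J_t^*(\mathbf e_t-\mathbf n)\|_F^2.$$
Using $2\langle\mathbf e,\mathbf e-\mathbf g\rangle\ge\|\mathbf e\|_N^2-\|\mathbf g\|_N^2$, we obtain
$$r_{t+1}^2\le r_t^2-\tfrac1{16}\|\mathbf e_t\|_N^2+\tfrac18\|\mathbf g_t\|_N^2+\tfrac14\langle\mathbf n,\mathbf e_t-\mathbf g_t\rangle+\xi^2.\tag{4}$$

*Choosing $\mathbf W^\star$.* Now let $\mathbf L=\mathbf I$. Then $\mathbf U=\boldsymbol\Psi\mathbf M$ with $\|\mathbf M\|+\|\mathbf M^{-1}\|\le C$. The sets
$$\mathcal C_a=\{\boldsymbol\psi:\ \mathbf 1^\top\boldsymbol\psi=1,\ |\boldsymbol\psi|\le2,\ \boldsymbol\ell_{aa'}^\top\boldsymbol\psi\ge\zeta\text{ for all }a'\ne a\}$$
are compact, and they are disjoint because $\boldsymbol\ell_{aa'}=-\boldsymbol\ell_{a'a}$. Take a smooth compactly supported function $\varphi_0$ on their hyperplane that equals $c_a$ on $\mathcal C_a$. Define $\varphi(\boldsymbol\psi)=|\mathbf 1^\top\boldsymbol\psi|\,\varphi_0(\boldsymbol\psi/\mathbf 1^\top\boldsymbol\psi)$, extended by zero. It is even, homogeneous of degree one, and smooth away from the origin.

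Every smooth even function on the unit sphere equals $\int|\boldsymbol\psi^\top\mathbf v|\rho(\mathbf v)\,d\mathbf v$ for some even continuous $\rho$ on the sphere [22, Sec. 3.5]. Thus $\varphi(\boldsymbol\psi)=2\int(\boldsymbol\psi^\top\mathbf v)_+\rho(\mathbf v)\,d\mathbf v$.

For an isotropic Gaussian $\mathbf w$, the direction $\mathbf v=\mathbf M\mathbf w/|\mathbf M\mathbf w|$ has a density $p\ge1/C$. The function $\mathbf q(\mathbf w)=2\rho(\mathbf v)\mathbf M^{-1}\mathbf v/p(\mathbf v)$ is therefore bounded, and
$$\mathbb E\big[1\{\mathbf u_i^\top\mathbf w>0\}\,\mathbf u_i^\top\mathbf q(\mathbf w)\big]=\varphi(\boldsymbol\psi_i).$$
Set $\mathbf w_j^\star=\mathbf w_j^0+b_j\mathbf q(\mathbf w_j^0)$, so that $r_0\le C$. Since $\sum_jb_j=0$, the entry $(\mathcal J_0\mathbf W^\star)_i$ has mean $\varphi(\boldsymbol\psi_i)$ and variance at most $C(\alpha^2+1/F)|\mathbf u_i|^2$. This mean equals $x_{0,i}$ at typical nodes and is $O(|\boldsymbol\psi_i|)$ elsewhere. By Lemma 1 and Markov's inequality, $\|\mathbf g_0\|_N^2\le C(\delta+1/T)$ w.h.p.

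*Bounding $\mathbf g_t$.* Let $\chi_i$ be the fraction of channels with $|\mathbf u_i^\top\mathbf w_j^0|\le TF^{-1/2}|\mathbf u_i|$. Each channel qualifies with probability at most $T^2F^{-1/2}$, so $\mathbb E\chi_i^2\le2T^4/F$. If no channel has moved by more than $TF^{-1/2}$, only these channels can have changed sign at node $i$. In that case
$$|g_{t,i}-g_{0,i}|\le(T+C)\,\chi_i|\mathbf u_i|.$$
The mean square of the right side is at most $CT^6/F\le C/T^2$. So w.h.p. $\|\mathbf g_t\|_N^2\le C(\delta+1/T)$ at all such times.

*Conclusion.* Suppose no channel has moved by more than $TF^{-1/2}$ before step $t\le T$. For $s<t$ we have $\langle\mathbf n,\mathbf e_s-\mathbf g_s\rangle\le\xi r_s\le(r_s^2+C)/T$. Iterating (4) gives
$$r_t^2+\tfrac1{16}\sum_{s<t}\|\mathbf e_s\|_N^2\le C(1+T\delta).$$
By (3) and Cauchy–Schwarz, at step $t$ every channel has moved by at most $CF^{-1/2}\sqrt{T(1+T\delta)}=o(TF^{-1/2})$. By induction, the bound holds up to step $T$. Hence some $s<T$ has $\|\mathbf e_s\|_N^2\le C(\delta+1/T)$.

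The returned iterate $\hat t$ has no larger loss than iterate $s$, so
$$\|\mathbf e_{\hat t}\|_N^2\le\|\mathbf e_s\|_N^2+2\langle\mathbf n,\mathbf e_{\hat t}-\mathbf e_s\rangle.\tag{5}$$
Integrate $\|\mathcal J_{\mathbf W}^*\mathbf n\|_F\le\xi$ along the segment from $\mathbf W_s$ to $\mathbf W_{\hat t}$. This bounds the last term by $2\xi(r_s+r_{\hat t})\le C(\delta+1/T)$. ∎

## Appendix B: Proof of Th. 2

By the second bound in (2), inequalities (4) and (5) imply
$$r_{t+1}^2\le r_t^2-\tfrac1{32}\|\mathbf e_t\|_N^2+\|\mathbf g_t\|_N^2+2F\xi^2,\qquad\mathrm{MSE}\le C\min_{s<T}\|\mathbf e_s\|_N^2+CF\xi^2.\tag{6}$$
Since $\mathbf S\mathbf 1=\mathbf 1$, there is a vector $\boldsymbol\omega$ with $\mathbf U\boldsymbol\omega=\mathbf 1$ exactly.

### Part (a)

Label the communities $\pm$ and let $\mathcal T_\pm$ be their typical nodes. Let $\mu$ be a small constant, and set $\gamma=\mu^3$, $c_1=\mu^4$ and $F_0=\mu^{-10}$. Constants $C$ do not depend on $\mu$, while constants $C_\mu$ may.

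*Geometry.* By Lemma 1, the second column of $\hat{\mathbf V}$ is $\pm(1,-1)^\top+o(1)$, and $\boldsymbol\Gamma=\mathbf I+o(1)$. After choosing the sign of the second eigenvector,
$$1/C\le\pm u_{i2}\le C\quad\text{and}\quad|u_{i1}|\le2\gamma\qquad\text{for }i\in\mathcal T_\pm.$$
Also $|\boldsymbol\omega|\le2/\gamma$. Call a weight $\mathbf w$ *clean with sign $\pm$* if $\pm w_2>\varrho|w_1|$, where $\varrho=C\mu^3$. For a suitable constant in $\varrho$, such a weight is active on all of $\mathcal T_\pm$ and on none of $\mathcal T_\mp$.

*Initialization.* Let $\mathcal G_\pm$ contain the channels with $\pm w_{j2}^0\ge3\mu$ and $|w_{j1}^0|\le1/\mu$. Let $\mathcal B$ contain the rest. Write $\varsigma_j=\mathrm{sign}(b_j)$, $p_\pm=|\mathcal G_\pm|/F$ and $\mathbf m_\pm=F^{-1}\sum_{j\in\mathcal G_\pm}\varsigma_j\mathbf w_j^0$. By Chebyshev's inequality, with probability at least $1-C_\mu/F$ we have $p_\pm\ge\frac14$, $|\mathbf m_\pm|\le\mu^2$ and
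$$\frac1F\sum_j|\mathbf w_j^0|^2\le C,\qquad\frac1F\sum_{j\in\mathcal B}(1+|\mathbf w_j^0|^2)\le C\mu,\qquad\frac1F\sum_{j\in\mathcal B}|w_{j2}^0|\le C\mu^2.\tag{7}$$
The same inequality gives, w.h.p.,
$$\frac1N\sum_{i\text{ atypical}}|n_i||\mathbf u_i|\le C\delta',\qquad\frac1N\sum_{i\in\mathcal T_\pm}n_iu_{i2}=o(1).$$

Define $\mathbf w_j^\star=\mathbf 0$ for $j\in\mathcal B$, and
$$\mathbf w_j^\star=\mathbf w_j^0+\varsigma_j\big(c_\pm F^{-1/2}\boldsymbol\omega-\mathbf m_\pm\big)/p_\pm\qquad\text{for }j\in\mathcal G_\pm.$$
Then $\sum_{j\in\mathcal G_\pm}b_j\mathbf w_j^\star=c_\pm\boldsymbol\omega$ and $r_0^2\le C\mu F$.

We prove by induction that the channels of $\mathcal G_\pm$ stay clean with sign $\pm$. They are so initially. Assume they are so at steps $0,\dots,t$, where $t<T$.

*Step 1: total error.* At these steps, $\mathbf g_s$ vanishes on the typical nodes, so $\|\mathbf g_s\|_N^2\le CF\delta$. By (6) and $T\delta'\le\mu^4$,
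$$\max_{s\le t+1}r_s^2+\sum_{s\le t}\|\mathbf e_s\|_N^2\le C\mu F.\tag{8}$$

*Step 2: common motion.* Define $\mathbf h_\pm^0=\mathbf 0$ and
$$\mathbf h_\pm^{s+1}=\mathbf h_\pm^s-\frac1{8N\sqrt F}\sum_{i\in\mathcal T_\pm}(f_{s,i}-x_i)\,\mathbf u_i.$$
By (1), any channel that is clean with sign $\pm$ at step $s$ moves by $\varsigma_j(\mathbf h_\pm^{s+1}-\mathbf h_\pm^s)$, plus a contribution from the atypical nodes. That contribution has norm at most $C\sqrt{\delta/F}\,\|\mathbf e_s\|_N+C\delta'$. By (8), these bounds sum to at most $C\mu^2$. Hence
$$\mathbf w_j^s=\mathbf w_j^0+\varsigma_j\mathbf h_\pm^s+O(\mu^2)\qquad\text{for }j\in\mathcal G_\pm,\ s\le t+1.\tag{9}$$
Since $p_\pm\ge\frac14$ and $\|\mathbf W_s-\mathbf W_0\|_F^2\le C\mu F$, it follows that $|\mathbf h_\pm^s|\le C\sqrt\mu$. This exceeds the margin $3\mu$, so the second coordinate needs a better bound.

*Step 3: the channels in $\mathcal B$.* For every channel and $s\le t$,
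$$|w_{j2}^s|\le|w_{j2}^0|+\varrho|w_{j1}^s|+C\sqrt\mu.\tag{10}$$
This is clear if the channel is not clean at step $s$. Otherwise, consider the maximal run of steps ending at $s$ during which it is clean with its current sign $\pm$. If the run starts at step zero, then $\pm w_{j2}-\varrho|w_{j1}|$ starts at no more than $|w_{j2}^0|$. If it starts later, this quantity was nonpositive one step earlier, so it starts at no more than $C\sqrt\mu$ by (3) and (8). During the run it changes by at most $C\sqrt\mu$, by Step 2. This proves (10).

By (8), $F^{-1}\sum_{j\in\mathcal B}|w_{j1}^s|\le C\sqrt\mu$. Together with (7) and (10), this shows that $\mathcal B$ contributes at most $C\mu^{3/2}\sqrt F$ to the output at any typical node.

*Step 4: closing the induction.* By (9) and Step 3, for $i\in\mathcal T_\pm$ and $s\le t$,
$$f_{s,i}/\sqrt F=p_\pm u_{i2}h_{\pm,2}^s+O(\mu^{3/2}).$$
Also $|x_{0,i}|/\sqrt F\le\mu^5$. Substituting into the definition of $\mathbf h_\pm$ gives
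$$h_{\pm,2}^{s+1}=(1-\theta_\pm)h_{\pm,2}^s+O(\mu^{3/2}),\qquad\theta_\pm=\frac{p_\pm}{8N}\sum_{i\in\mathcal T_\pm}u_{i2}^2\in[1/C,1/4].$$
Therefore $|h_{\pm,2}^{t+1}|\le C\mu^{3/2}$. For small $\mu$, (9) now gives $\pm w_{j2}^{t+1}\ge\mu$ and $|w_{j1}^{t+1}|\le2/\mu$ on $\mathcal G_\pm$. These channels are thus clean at step $t+1$.

So (8) holds with $t=T-1$, and $\min_{s<T}\|\mathbf e_s\|_N^2\le C_\mu F\delta'$. The result follows from (6).

### Part (b)

Here $N^{1/d}\to1$, so Lemma 1 gives $\max_i|\boldsymbol\psi_i-\mathbf s_i|=o(1)$. By Chernoff's bound, w.h.p. every $\mathbf s_i$ is within $o(1)$ of row $a_i$ of $\mathbf P_\kappa$. Hence $\mathbf u_i=\bar{\mathbf u}_{a_i}+o(1)$ uniformly, where the matrix with rows $\bar{\mathbf u}_a$ and its inverse are bounded.

Each sign pattern of $(\bar{\mathbf u}_a^\top\mathbf w_j^0)_a$ therefore has probability at least $1/C$. Choose $F$ and then $\mu>0$, both independently of $\alpha$, so that the following hold with probability at least $1-p_0$ for large $N$:

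- For each community $a$, some channel $j(a)$ is active exactly on that community.
- $|\mathbf u_i^\top\mathbf w_j^0|\ge\mu\alpha$ for all $i$ and $j$.

Obtain $\mathbf W^\star$ from $\mathbf W_0$ by adding $c_a\boldsymbol\omega/b_{j(a)}$ to channel $j(a)$, for each $a$. The initial output is zero, so $\mathbf g_0=\mathbf 0$ and $r_0^2\le CF$. As long as no sign has changed, $\mathbf g_s=\mathbf 0$, and (6) gives $r_t^2+\sum_{s<t}\|\mathbf e_s\|_N^2\le CF$. If $\alpha\ge C\sqrt F/\mu$, induction shows that no sign changes before step $T$. Then (6) completes the proof. ∎

## Appendix C: Proof of Lemma 1

*A good event.* Let $\bar{\mathbf A}_\tau=\frac dN\mathbf B\boldsymbol\Omega\mathbf B^\top+\frac\tau N\mathbf 1\mathbf 1^\top$ and $\mathbf R=\mathbf A_\tau-\bar{\mathbf A}_\tau$. For $\kappa>0$, [21, Th. 4.1] states that $\tilde{\mathbf S}$ is within $O_P(d^{-1/2})$, in spectral norm, of the matrix built in the same way from $\mathbb E\mathbf A_\tau$. For $\kappa=0$, the same follows from $\|\mathbf A-\mathbb E\mathbf A\|=O_P(\sqrt d)$ [21, eq. (1.2)] and concentration of the degrees.

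Moreover, $\mathbf D^{-1/2}\bar{\mathbf A}_\tau\mathbf D^{-1/2}-\bar{\mathbf A}_\tau/\bar d$ has Frobenius norm $O_P(d^{-1/2})$. With moment bounds for the degrees, we get w.h.p. $\boldsymbol\Delta\succeq\mathbf I/C$ and
$$\max\Big\{\|\tilde{\mathbf S}-\bar{\mathbf A}_\tau/\bar d\|,\ \|\mathbf D^{-1/2}\mathbf R\mathbf D^{-1/2}\|,\ \|\boldsymbol\Delta\mathbf 1-\mathbf 1\|_{(4)},\ d^{-1}\|\mathbf R\mathbf B\|_{(2)}\Big\}\le d^{-1/4}.$$
Call this event $\mathcal E$. The nonzero eigenvalues of $\bar{\mathbf A}_\tau/\bar d$ tend to those of $\mathbf P_\kappa$. So on $\mathcal E$, the $K$ leading eigenvalues of $\mathbf S$ have modulus at least some constant $2\lambda_0>0$, and the rest are $o(1)$.

*A resolvent vector.* Fix a column $\mathbf h$ of $\mathbf B$. For complex $|z|\ge\lambda_0$, put
$$\mathbf y(z)=z\bar d\,(z\mathbf D-\mathbf R)^{-1}\mathbf h,\qquad\mathbf e(z)=\mathbf y(z)-\mathbf h=(z\mathbf D-\mathbf R)^{-1}\big(\mathbf R-z(\mathbf D-\bar d\,\mathbf I)\big)\mathbf h.$$
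On $\mathcal E$, the matrix $z\mathbf D-\mathbf R$ and its principal submatrices have inverses of norm at most $C/(d|z|)$. Hence $\|\mathbf e(z)\|_N\le Cd^{-1/4}$.

Let $E_j$ be the root mean square of $|e_j(z)|$ over the circle $|z|=\lambda_0$. Since $e_j$ is bounded and analytic outside this circle, Poisson's formula gives $|e_j(\lambda)|\le3E_j$ for $|\lambda|\ge2\lambda_0$. Put $m_i=D_{ii}^{-1}\sum_{j\sim i}E_j$, where $j\sim i$ denotes adjacency. Row $i$ of the equation for $\mathbf y$ gives
$$E_i\le C(1+m_i).\tag{11}$$
We show that w.h.p. $\|m\|_{(d)}=o(1)$ and $\omega:=1+\|E\|_{(d)}\le C$.

*Leaving one node out.* Define $\mathbf y^{(i)}$, $\mathbf e^{(i)}$ and $E_j^{(i)}$ on the nodes $j\ne i$ in the same way, after deleting row and column $i$ and replacing $D_{jj}$ by $D_{jj}-A_{ij}$. On $\mathcal E$ these are well defined and $\|E^{(i)}\|_{(2)}\le Cd^{-1/4}$. Whenever either property fails, set $E^{(i)}=0$. Then $E^{(i)}$ is independent of the edges at $i$. Put
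$$\omega_i=1+\|E^{(i)}\|_{(d)},\qquad\mu_i=\max_{j\sim i}E_j^{(i)},\qquad Q_i=\mu_i/\omega_i,$$
with $\mu_i=0$ for isolated nodes. Let $k_i$ count the neighbors $j$ of $i$ with $E_j^{(i)}>d^{-1/8}$.

The submatrix of $z\mathbf D-\mathbf R$ without node $i$ maps $\mathbf y-\mathbf y^{(i)}$ to the vector with entries $R_{ji}y_i-zA_{ij}y_j^{(i)}$. Averaging squared norms over the circle gives, on $\mathcal E$,
$$\Big(\sum_{j\ne i}(E_j-E_j^{(i)})^2\Big)^{1/2}\le\frac{C\sqrt{D_{ii}}}d\,(1+E_i+\mu_i).\tag{12}$$

*Two moment bounds.* Condition on the edges not incident to $i$. Then $k_i$ is a sum of independent Bernoulli variables with mean at most $Cd^{3/4}$. Apply the inequality $x^q\le(q/e\theta)^qe^{\theta x}$ to $k_i$ with $\theta=\frac18\log d$, and to the degree with $\theta=1$. This gives
$$\mathbb E(2+k_i)^d\le(Cd/\log d)^d,\qquad\mathbb E(1+D_{ii})^{d/2}\le(Cd)^{d/2}.$$
Next, $Q_i^d\le\sum_jA_{ij}(E_j^{(i)}/\omega_i)^d$, and the right side has mean at most $Cd$. Conditioning on $A_{ij}=1$ raises $k_i$ and $D_{ii}$ by at most one. Therefore
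$$\mathbb E\big((1+k_i)Q_i\big)^d\le(Cd/\log d)^d,\qquad\mathbb E\big(\sqrt{D_{ii}}\,Q_i\big)^d\le(Cd)^{d/2}.$$
By Markov's inequality, w.h.p.,
$$\|(1+k)Q\|_{(d)}\le Cd/\log d,\qquad N^{-1/d}\max_i\sqrt{D_{ii}}\,Q_i\le C\sqrt d.\tag{13}$$

*Closing the estimate.* By (12), $\omega_i\le\omega+CN^{-1/d}d^{-1}\sqrt{D_{ii}}\,(1+E_i+\mu_i)$. Multiply by $Q_i$ and use (13) to obtain
$$\mu_i\le2Q_i\omega+Cd^{-1/2}(1+E_i).$$
By (12), Cauchy–Schwarz and $k_i/D_{ii}\le\min\{1,Ck_i/d\}$,
$$\begin{aligned}m_i&\le d^{-1/8}+\frac{k_i\mu_i}{D_{ii}}+\frac Cd(1+E_i+\mu_i)\\&\le d^{-1/8}+\frac{C(1+k_i)Q_i}d\,\omega+Cd^{-1/2}(1+E_i).\end{aligned}$$
Thus $\|m\|_{(d)}\le C\omega/\log d$. Combining this with (11) gives $\omega\le C$ and $\|m\|_{(d)}=o(1)$.

*Parts 1 and 2.* A leading eigenpair satisfies $(\lambda\mathbf D-\mathbf R)\mathbf v=\bar{\mathbf A}_\tau\mathbf v$. So $\mathbf v=\mathbf y(\lambda)$ for $\mathbf h=\bar{\mathbf A}_\tau\mathbf v/(\lambda\bar d)$, which is a bounded combination $\mathbf B\hat{\mathbf v}$ of the columns of $\mathbf B$. Collect the vectors $\hat{\mathbf v}$ in $\hat{\mathbf V}$. By linearity, with norms taken over rows,
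$$\|\mathbf V\|_{(d)}\le C,\qquad\|\mathbf V-\mathbf B\hat{\mathbf V}\|_{(2)}=o(1),\qquad\|\mathbf V\boldsymbol\Lambda-\mathbf S\mathbf B\hat{\mathbf V}\|_{(d)}=o(1).$$
The last bound uses $|(\mathbf S\mathbf e(\lambda))_i|\le3m_i+3\|E\|_{(2)}$.

By Hölder's inequality, the matrices $\mathbf V^\top\boldsymbol\Delta^k\mathbf V/N$ for $k=0,1,2$ agree up to $o(1)$. This proves part 1 and the relation for $\hat{\mathbf V}$. Put $\boldsymbol\Psi=\mathbf V\boldsymbol\Lambda\hat{\mathbf V}^{-1}$, so that $\|\boldsymbol\psi-\mathbf s\|_{(d)}=o(1)$. The eigenvector $\mathbf 1$ has $\hat{\mathbf v}=\mathbf 1+o(1)$ and $\boldsymbol\Psi\hat{\mathbf v}=\mathbf 1$. Multiplying the columns of $\boldsymbol\Psi$ by the entries of this $\hat{\mathbf v}$, and dividing the rows of $\hat{\mathbf V}$ by them, gives part 2.

*Part 3.* Let $a_i=a$ and $\boldsymbol\ell=\boldsymbol\ell_{aa'}$. If $\boldsymbol\ell^\top\mathbf s_i<2\zeta\le1$, then $\sum_jA_{ij}(\ell_{a_j}-2\zeta)\le C'\tau$, where $C'$ depends only on $\mathbf P$. For $t\in[0,1]$, Chernoff's bound limits the probability of this event to
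$$\exp\Big(C'\kappa d+d\Big(e^{2\zeta t}\sum_lP_{al}^{1-t}P_{a'l}^t-1\Big)+O(1)\Big).$$
For the best $t$ and small $\kappa$ and $\zeta$, this is at most $e^{-(I_\star-\varepsilon/2)d}$. By Markov's inequality, w.h.p. only $o(N\delta)$ nodes are affected.

Let $\zeta'=\min\{1,\zeta/\max|\boldsymbol\ell_{aa'}|\}$. An atypical node with $|\boldsymbol\psi_i-\mathbf s_i|\le\zeta'$ is among the affected nodes and contributes at most $5$ to the sum. Any other atypical node contributes at most $C(|\boldsymbol\psi_i-\mathbf s_i|/\zeta')^d$. By part 2, those contributions total $Ne^{-\omega(d)}$. ∎

## Appendix D: Proof of Th. 3

We have $\mathbf G=\boldsymbol\Delta^\beta g(\mathbf S)\boldsymbol\Delta^{-\beta}$. Its bias vector is $\boldsymbol\Delta^\beta(\mathbf I-g(\mathbf S))\mathbf y$, and $\|\mathbf G\|_F^2\ge\sum_kg(\lambda_k)^2$ by Schur's inequality.

*A bound on the bias.* Let $\mathbf Q$ be any function of $\mathbf S$ whose response is bounded by a fixed constant. Put $\mathbf x_2=\mathbf B\mathbf P_\kappa^{-2}\mathbf c$. Lemma 2, applied to the signal $\mathbf x_1$ with $\beta=0$, gives $\|\mathbf S\mathbf x_2-\mathbf x_1\|_\Delta=o_P(1)$. The same lemma gives $\|\mathbf Z\boldsymbol\phi\|_\Delta=O_P(1)$ and $\|\mathbf S\mathbf Z\boldsymbol\phi\|_\Delta=o_P(1)$. Hence
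$$\langle\mathbf Z\boldsymbol\phi,\mathbf Q\mathbf x_1\rangle_\Delta=\langle\mathbf S\mathbf Z\boldsymbol\phi,\mathbf Q\mathbf x_2\rangle_\Delta+o_P(1)=o_P(1).$$
Apply $\mathbf Q$ to the first relation of Lemma 2 and pair the result with $\boldsymbol\phi$. Uniformly in $\mathbf Q$,
$$\langle\boldsymbol\phi,\mathbf Q\boldsymbol\phi\rangle_\Delta\le(1+\kappa)\sqrt d\,\big(\sqrt\nu+o_P(1)\big)\,\|\boldsymbol\Delta^\beta\mathbf Q\mathbf y\|_N+o_P(1).\tag{14}$$

*Part (a).* Let $\mathbf X=(\mathbf A-\mathbb E\mathbf A)/\sqrt d$. Its entries above the diagonal are independent, centered and uniformly $o(1)$. Their variances are $O(1/N)$, with row sums $1+o(1)$. The eigenvalue distribution of such a matrix converges to the semicircle law [23]. Up to a term of rank $K$ and a term of vanishing norm, $\mathbf Z$ is similar to $\boldsymbol\Delta^{-1/2}\mathbf X\boldsymbol\Delta^{-1/2}$. The latter differs from $\mathbf X$ by $o_P(\sqrt N)$ in Frobenius norm. So $\mathbf Z$ has the same limiting distribution.

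This limit is continuous. By Lemma 2, the spectral measure of $\boldsymbol\phi$ and $\nu$ times the eigenvalue distribution therefore agree up to $o_P(1)$, uniformly over intervals.

Suppose $g$ has variation at most $M$ and $\mathcal R<c_0/d$. Then $N^{-1}\sum_kg(\lambda_k)^2\to0$, and so $|g|\le M+1$. Integration by parts gives $\langle\boldsymbol\phi,g(\mathbf S)\boldsymbol\phi\rangle_\Delta=o_P(1)$, uniformly in $g$. Taking $\mathbf Q=\mathbf I-g(\mathbf S)$ in (14) yields $\nu\le(1+\kappa)\sqrt{c_0\nu}+o_P(1)$. This contradicts the choice of $c_0$.

*Part (b).* Now $\|\boldsymbol\Delta-\mathbf I\|=o_P(1)$. Suppose $\mathcal R<d^{1/4}/N$. At most $4d^{1/4}/\sigma^2$ eigenvalues then have $g>\frac12$. Let $\mathbf Q$ be the spectral projector onto all the others. The bound on atoms in Lemma 2 gives $\langle\boldsymbol\phi,\mathbf Q\boldsymbol\phi\rangle_\Delta=\nu-o_P(1)$. On the other hand,
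$$\|\mathbf Q\mathbf y\|_\Delta\le2\|(\mathbf I-g(\mathbf S))\mathbf y\|_\Delta\le3\sqrt{\mathcal R}=o(d^{-1/2}).$$
This contradicts (14). ∎

## Appendix E: Proof of Lemma 2

Let $\mathbf X=(\mathbf A-\mathbb E\mathbf A)/\sqrt d$ and $\epsilon=d^{-1/2}$. Write $O_2(r)$ for a number or vector whose mean square is at most $Cr^2$, using $\|\cdot\|_N$ for vectors. For $k\ge1$, define
$$\phi_k(i)=\sum X_{i_0i_1}\cdots X_{i_{k-1}i_k}\,h_{a_{i_{k-1}}a_{i_k}},$$
where the sum runs over distinct nodes $i_0=i,i_1,\dots,i_k$. Put $\phi_0(i)=\sum_lP_{a_il}h_{la_i}$. We claim that, uniformly in $1\le k\le d$,
$$\boldsymbol\phi_k=O_2(1),\qquad N^{-1}\mathbf B^\top\boldsymbol\phi_k=O_2(N^{-1/2})\text{ entrywise},\qquad(\boldsymbol\Delta-\mathbf I)\boldsymbol\phi_k=O_2(\epsilon),\tag{15}$$
$$\mathbf X\boldsymbol\phi_k=\boldsymbol\phi_{k+1}+\boldsymbol\phi_{k-1}+O_2(\epsilon),\qquad\langle\boldsymbol\phi_1,\boldsymbol\phi_k\rangle=\nu\,1\{k=1\}+O_2(\epsilon).\tag{16}$$

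*Proof of (15).* Products over different edge sets are orthogonal. Also $\sum_j\mathbb EX_{ij}^2=1+O(1/d)$, so the variances of all paths of length $k$ from a given node sum to $O(1)$. This gives the first bound. The second follows because each edge set occurs at most twice in a sum over starting nodes.

For the third bound, note that
$$\Delta_{ii}-1=\sqrt d\,\bar d^{-1}\sum_jX_{ij}+O(1/d).\tag{17}$$
Write $\phi_k(i)=\sum_jX_{ij}Y_j$, where the $Y_j$ are independent of the edges at $i$ and $\mathbb EY_j^2\le C$. Since $\mathbb EX_{ij}^4\le\mathbb EX_{ij}^2\le C/N$, the conditional mean of $(\sum_jX_{ij})^2\phi_k(i)^2$ is at most $CN^{-1}\sum_jY_j^2$.

*Proof of (16).* In $\sum_jX_{ij}\phi_k(j)$, split the paths from $j$ into three classes.

- Paths that avoid $i$ give $\phi_{k+1}(i)$.
- Paths that reach $i$ after at least two steps give a cycle with a tail, with all edges distinct. Each edge set occurs at most twice, and closing the cycle costs a factor $C/N$. Their total has second moment at most $Ck/N\le C\epsilon^2$.
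- Paths whose first step goes to $i$ contain the factor $X_{ij}^2=\mathbb EX_{ij}^2+\theta_{ij}X_{ij}$, with deterministic $|\theta_{ij}|\le\epsilon$. The means give $\phi_{k-1}(i)+O_2(1/d)$. The remaining products have distinct edges, each edge set occurring at most twice, so they total $O_2(\epsilon)$.

This proves the recursion. Next, $\langle\boldsymbol\phi_1,\boldsymbol\phi_k\rangle$ is the average over $i$ of $\sum_jh_{a_ja_i}X_{ij}\phi_k(j)$. The same splitting writes this sum as $O_2(\epsilon)$ plus path sums of lengths $k+1$ and $k-1$ with bounded deterministic coefficients. Path sums of positive length have averages $O_2(N^{-1/2})$. Length zero occurs only for $k=1$, and it contributes $\nu+O(1/d)$.

*The recursion for $\mathbf Z$.* From here on we work on the event $\boldsymbol\Delta\succeq\mathbf I/C$. With $\bar{\mathbf A}_\tau$ as in App. C,
$$\boldsymbol\Delta\mathbf Z=\mathbf X+\bar{\mathbf A}_\tau/\sqrt d+O(\sqrt d/N).$$
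By (15), $\bar{\mathbf A}_\tau\boldsymbol\phi_k/\sqrt d=O_2(\sqrt{d/N})=O_2(\epsilon)$. Since $\mathbf P_\kappa$ is invertible, there is a deterministic vector $\boldsymbol\chi=O(\epsilon)$, constant on communities, with $\bar{\mathbf A}_\tau\boldsymbol\chi/\sqrt d=\boldsymbol\phi_0$.

Replace $\boldsymbol\phi_1$ by $\boldsymbol\phi:=\boldsymbol\phi_1-\boldsymbol\chi$, and $\boldsymbol\phi_0$ by zero. Then (15) and (16) give
$$\mathbf Z\boldsymbol\phi_k=\boldsymbol\phi_{k+1}+\boldsymbol\phi_{k-1}+\boldsymbol\rho_k,\qquad\|\boldsymbol\rho_k\|_\Delta=O_2(\epsilon),\qquad1\le k\le L:=\lfloor d\rfloor-1.\tag{18}$$
The operator norm of $\mathbf Z$ for $\|\cdot\|_\Delta$ is at most $2\sqrt d$, so (18) yields $\|\mathbf Z^2\boldsymbol\phi\|_\Delta=O_P(1)$. By (15) and (16), both $\|\boldsymbol\Delta^{1-\beta}\boldsymbol\phi\|_N^2$ and $\|\boldsymbol\phi\|_\Delta^2$ tend to $\nu$.

Finally, $\bar{\mathbf A}_\tau\mathbf x_1/\bar d=\mathbf x_0+O(1/d)$. Expanding $\boldsymbol\Delta^{1-\beta}$ to first order and using (17),
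$$\boldsymbol\Delta(\mathbf S\mathbf x_1-\mathbf y)=\frac{\sqrt d}{\bar d}\mathbf X\mathbf x_1-(\boldsymbol\Delta^{1-\beta}-\mathbf I)\mathbf x_0+O(1/d)=\frac{\sqrt d}{\bar d}\boldsymbol\phi+O_2(1/d).$$
This proves the first relation of the lemma.

*The spectral measure.* Let $\mathrm{Im}\,z=\eta\in[d^{-1/3},1]$, and let $m=m(z)$ be the Stieltjes transform of the semicircle law. It satisfies $m^2+zm+1=0$ and $|m|^2\le(1+\eta)^{-1}$. Put $\mathbf u=-\sum_{k=1}^L(-m)^k\boldsymbol\phi_k$. By (15), (16) and (18), uniformly in $\mathrm{Re}\,z$,
$$\|(\mathbf Z-z)\mathbf u-\boldsymbol\phi\|_\Delta=O_P(\epsilon/\eta),\qquad\langle\boldsymbol\phi,\mathbf u\rangle_\Delta=\nu m+O_P(\epsilon/\eta).$$
The boundary terms at $k=L$ are exponentially small.

Let $s(z)=\langle\boldsymbol\phi,(\mathbf Z-z)^{-1}\boldsymbol\phi\rangle_\Delta$. Since $\|(\mathbf Z-\bar z)^{-1}\boldsymbol\phi\|_\Delta^2=\mathrm{Im}\,s/\eta$,
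$$|s-\nu m|\le O_P(\epsilon/\eta)\big(1+\sqrt{\mathrm{Im}\,s/\eta}\,\big).$$
For fixed $\eta$ this gives $s\to\nu m$, and hence weak convergence. For $\eta=d^{-1/3}$ it gives $\sup_{\mathrm{Re}\,z}\mathrm{Im}\,s=O_P(1)$. Every atom is at most $\eta\sup_{\mathrm{Re}\,z}\mathrm{Im}\,s$, which completes the proof. ∎

## Appendix F: Proof of Prop. 1

The signals $\mathbf 0$ and $\frac\sigma{2\sqrt N}\mathbf 1$ give observations at total variation distance below $1/4$. This proves a lower bound of order $1/N$. We may therefore assume $e^{-(I_\star+\varepsilon)d}\ge1/N$.

Let $a$, $a'$ and $t$ attain $I_\star$, and take $c_a=1$ and $c_{a'}=-1$. Start from community sizes within one of $N\boldsymbol\pi$. Give a set $\mathcal T$ of $\lfloor N/d^2\rfloor$ nodes new labels, independent and uniform in $\{a,a'\}$.

Generate the edges inside $\mathcal T$ by thinning an Erdős–Rényi graph with edge probability $d\max_{l,l'}\Omega_{ll'}/N$, and reveal that graph to the estimator. W.h.p. at least half of $\mathcal T$ is isolated in it. Given this graph, the isolated nodes pose independent testing problems. In each, the data are $x_i$ and the edges from $i$ to the nodes outside $\mathcal T$. Call the two possible laws $\mathbb Q_a$ and $\mathbb Q_{a'}$.

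Put $q_l=P_{al}^{1-t}P_{a'l}^t$. The maximizing $t$ is interior, so $\sum_lq_l\log(P_{al}/P_{a'l})=0$. By Stirling's formula, the probability under $\mathbb Q_a$ of exactly $\lfloor dq_l\rfloor$ neighbors in each community $l$ is
$$\exp\Big(-d\sum_l\Big(q_l\log\frac{q_l}{P_{al}}-q_l+P_{al}\Big)+o(d)\Big)=e^{-(I_\star+o(1))d}.$$
The same holds under $\mathbb Q_{a'}$. Given these counts, the neighbors are uniform under both laws, and the two Gaussian laws of $x_i$ have constant overlap. Hence $\mathbb Q_a$ and $\mathbb Q_{a'}$ are mixtures with a common component of weight $\theta\ge e^{-(I_\star+o(1))d}$.

W.h.p., at least $N\theta/(4d^2)\to\infty$ nodes draw their data from this component. Their labels are independent of all observations, so w.h.p. the sign of the estimate is wrong on at least a third of them. Thus $\mathrm{MSE}\ge\theta/(12d^2)\ge e^{-(I_\star+\varepsilon)d}$ w.h.p. under the random labels, and hence also for some fixed labels. ∎
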